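\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tD}{\mathtt{D}}
\newcommand{\tV}{\mathtt{V}}
\newcommand{\tW}{\mathtt{W}}
\newcommand{\lU}{\lesssim_U}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf Kernel regression without double descent:\\ Monotone learning curves characterize self-concordant losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study the loss functions for which regularization removes every peak from the learning curve of a kernel machine. For Lipschitz losses with $|\ell'''|\le\beta\ell''$, such as the logistic, log-cosh and pseudo-Huber losses, we give a data-independent regularization schedule of order $n^{-1/2}$ under which the expected risk never increases with the sample size $n$. This holds from $n=1$ on, for every data distribution and in every dimension, under a kernel condition that is met by adding a constant to any bounded kernel. In particular, kernel logistic regression is both universally consistent and monotone. The condition on the loss is exact: a convex Lipschitz regression loss admits a monotone schedule $\lambda_n=\bar c n^{-1/2}+\mathcal O(n^{-1})$ if and only if it is self-concordant in this sense. For the hinge, quantile and Huber losses, no schedule tending to zero is monotone for all distributions.
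\end{abstract}

\section{Introduction}

A learning curve records the expected risk of an estimator against the number $n$ of training data. The double descent phenomenon \cite{BHMM19} has made it clear that risk curves need not go down, and for kernel methods the learning curve can have several peaks \cite{LRZ20,XHM22}. Liu, Liao and Suykens \cite{LLS21} asked how regularization governs this shape. For kernel ridge regression (KRR) with $\lambda=\bar c n^{-\vartheta}$, they bounded the bias and the variance, and found that the peak of the variance bound moves to the left and can disappear as the regularization grows. They also pointed to classification as a further use of their analysis.

Two questions remain. The first is whether the peaks of the \emph{true} risk disappear. An upper bound cannot decide this, since the increment of a learning curve is typically $n$ times smaller than the excess risk. The second is whether the effect belongs to regularization in general or only to least squares. Kernel machines for classification and robust regression are nonlinear in the labels and have no closed form.

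We address both questions for the estimator
\begin{equation}\label{eq:est}
f_n:=\argmin_{f\in\cH}\Big\{\frac1n\sum_{i=1}^n\ell\big(y_i,f(\bm x_i)\big)+\frac{\lambda_n}{2}\|f\|^2\Big\},
\end{equation}
where $\cH$ is a reproducing kernel Hilbert space (RKHS), $\ell$ is a convex loss, and $\lambda_n>0$ is a deterministic schedule. The answer depends on the loss. The dividing line is the generalized self-concordance condition $|\ell'''|\le\beta\ell''$, which Bach \cite{Bac10} introduced as a tool for analyzing logistic regression.

\begin{table}[t]
\centering\small
\caption{Worst-case trend of the learning curve over kernels satisfying Assumption~\ref{ass:k}. The symbol $\searrow$ means that, for large $\bar c$, the curve is nonincreasing from $n=1$ on for every distribution. The symbol $\nearrow$ means that, for every $\bar c>0$, there are arbitrarily large $n$ at which it increases for some distribution.}\label{tab}
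\smallskip
\begin{tabular}{lccc}
\toprule
loss & $\bar c n^{-\vartheta}$, $0<\vartheta<\frac12$ & $\bar c\,(n^{-1/2}-\frac14n^{-1})$ & $\bar c n^{-\vartheta}$, $\vartheta\ge\frac12$\\
\midrule
logistic, log-cosh, pseudo-Huber, squared & $\searrow$ & $\searrow$ & $\nearrow$\\
hinge, absolute, quantile, $\epsilon$-insensitive, Huber & $\nearrow$ & $\nearrow$ & $\nearrow$\\
\bottomrule
\end{tabular}
\end{table}

The findings, summarized in Table~\ref{tab}, are as follows.
\begin{itemize}
\item For self-concordant losses, three inequalities on $(\lambda_n,\lambda_{n+1})$ guarantee that one more observation does not increase the expected risk (Theorem~\ref{thm:basic}). There is no error term, and no assumption on the target, the noise, the eigenvalue decay or the dimension.
\item For Lipschitz regression losses, a monotone schedule cannot decay faster than $n^{-1/2}$. A monotone schedule $\bar c n^{-1/2}+\mathcal O(n^{-1})$ exists exactly when the loss is self-concordant (Theorem~\ref{thm:refined}).
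\item If such a loss has a kink or an affine piece, then any decrease of $\lambda_n$ raises the risk for some distribution. The support vector machine fails in the same way (Proposition~\ref{pro:neg}).
\item Kernel logistic regression, without validation or randomization, has a monotone learning curve that converges to the Bayes risk for every distribution (Corollary~\ref{cor:klr}).
\end{itemize}
Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:main} states the theorems, relates them to earlier work and outlines the proof. Section~\ref{sec:dis} discusses schedules, losses and kernels, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes.

\section{Problem Settings and Preliminaries}\label{sec:pre}

We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on the constants $\alpha,\beta$ in Assumptions~\ref{ass:k} and~\ref{ass:l}. The same notation is used for the order on self-adjoint operators. For a positive operator $M$, let $\|\xi\|_M^2:=\langle\xi,M\xi\rangle$.

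\subsection{Regularized Kernel Estimator}

The data $z_i=(\bm x_i,y_i)$ are drawn independently from a distribution $\rho$ on $\mathcal X\times\mathcal Y$. The loss $\ell(y,t)$ is measurable and convex in $t$, and primes denote derivatives in $t$. The risk and the learning curve are
\[
\cE(f):=\E\big[\ell(y,f(\bm x))-\ell(y,0)\big],\qquad R_n:=\E\,\cE(f_n).
\]
Subtracting $\ell(y,0)$ does not change the increments of the curve. It makes $R_n$ finite for every $\rho$ when the loss is Lipschitz and the kernel is bounded.

A \emph{Lipschitz regression loss} is a loss $\ell(y,t)=\psi(t-y)$, $y\in\mathbb R$, where $\psi$ is convex, Lipschitz and not affine. Multiplying a loss by a constant only rescales $\lambda_n$, so we take the Lipschitz constant of $\psi$ to equal $1$.

\subsection{Background on RKHS}

The kernel $k$ is measurable and positive semi-definite, and its RKHS $\cH$ is separable. Assume $k\not\equiv0$, and let $\phi(\bm x):=k(\bm x,\cdot)/\sqrt{k(\bm x,\bm x)}$ be the unit feature vector. If $k(\bm x,\bm x)=0$, set $\phi(\bm x):=\phi(\bm x_0)$ for a fixed $\bm x_0$ with $k(\bm x_0,\bm x_0)>0$. For $z=(\bm x,y)$ put
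\[
\ell_z(t):=\ell\big(y,\sqrt{k(\bm x,\bm x)}\,t\big)-\ell(y,0),
\]
so that $\cE(f)=\E\,\ell_z(\langle f,\phi\rangle)$ with $\phi=\phi(\bm x)$. The \emph{slope} and the \emph{curvature} of $z$ at $f$ are $a:=\ell_z'(\langle f,\phi\rangle)$ and $b:=\ell_z''(\langle f,\phi\rangle)$. The gradient and the Hessian of $\cE$ at $f$ are then
\[
g=\E[a\phi],\qquad \Sigma=\E[b\,\phi\otimes\phi].
\]

\section{Main Results}\label{sec:main}

\subsection{Basic results}

We use one assumption on the kernel and one on the loss.

\begin{assumption}[Kernel]\label{ass:k}
For some $\alpha\in(0,1]$ and all $\bm x,\bm x'$, we have $k(\bm x,\bm x)\le1$ and $k(\bm x,\bm x')^2\ge\alpha^2k(\bm x,\bm x)k(\bm x',\bm x')$.
\end{assumption}
If $k_0$ is any kernel bounded by $1$, then $(2+k_0)/3$ satisfies this with $\alpha=1/3$. Adding the constant amounts to fitting a penalized intercept. The assumption also holds for Gaussian and Laplace kernels on bounded sets, and, with $\alpha=1$, for the \emph{scalar linear kernel} $k(x,x')=xx'$ on $[-1,1]$. Its second part cannot simply be dropped; see Proposition~\ref{pro:ker}.

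\begin{assumption}[Self-concordance \cite{Bac10}]\label{ass:l}
The function $\ell(y,\cdot)$ is convex and $C^2$, $|\ell'|\le1$, and for some $\beta>0$,
\[
\ell''(y,t)\le e^{\beta|t-t'|}\,\ell''(y,t')\qquad\text{for all }y,t,t'.
\]
\end{assumption}
For $C^3$ losses the last inequality reads $|\ell'''|\le\beta\ell''$. It holds for the logistic loss $\log(1+e^{-yt})$, $y=\pm1$, with $\beta=1$; for $\log\cosh(t-y)$ with $\beta=2$; and for the pseudo-Huber loss $\sqrt{1+(t-y)^2}$ with $\beta=3/2$. It implies $\ell''\le\beta$, because $2\ge\int\ell''(y,t')\,\mathrm dt'\ge2\ell''(y,t)/\beta$. The functions $\ell_z$ inherit all these bounds.

\begin{theorem}[Basic result]\label{thm:basic}
Under Assumptions~\ref{ass:k} and~\ref{ass:l}, there is a constant $C_0=C_0(\alpha,\beta)$ with the following property. Let $n\ge1$ and $0<\delta\le1$, and suppose that
\begin{equation}\label{eq:cond}
\sqrt n\,\lambda_n\ge\frac{C_0}{\delta},\qquad
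\frac{\lambda_n}{\lambda_{n+1}}\ge1+\frac\delta n,\qquad
\frac{\sqrt{n+1}\,\lambda_{n+1}}{\sqrt n\,\lambda_n}\ge1+\frac{C_0}{\delta n^2\lambda_n}.
\end{equation}
Then $R_{n+1}\le R_n$ for every distribution $\rho$. The same holds, with $C_0=C_0(\alpha)$, for the squared loss $\frac12(t-y)^2$ and every $\rho$ with $\E y^2<\infty$.
\end{theorem}

\noindent{\bf Remark:} The second condition makes $\lambda_n$ decrease, which lowers the bias. The third makes $\sqrt n\lambda_n$ increase, which lowers the variance. The required relative increase is $\mathcal O(n^{-3/2})$. It is summable, so $\sqrt n\lambda_n$ may stay bounded.

\subsection{Refined result}

Call a schedule \emph{critical} if $\lambda_n=\bar c n^{-1/2}+\mathcal O(n^{-1})$ with $\bar c>0$. This order of regularization gives the usual $\mathcal O(n^{-1/2})$ excess risk; see \eqref{eq:rate}. By Proposition~\ref{pro:neg}, no monotone schedule is of smaller order. For critical schedules, Assumption~\ref{ass:l} is also necessary.

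\begin{theorem}[Refined result]\label{thm:refined}
Let $\ell$ be a Lipschitz regression loss, not assumed differentiable, and let $\alpha\in(0,1]$. The following are equivalent.
\begin{itemize}
\item[(a)] The loss satisfies Assumption~\ref{ass:l} for some $\beta$.
\item[(b)] There is a critical schedule such that $R_1\ge R_2\ge R_3\ge\cdots$ for every kernel satisfying Assumption~\ref{ass:k} with this $\alpha$ and every distribution.
\item[(c)] There are a critical schedule and an $n_0$ such that $R_{n+1}\le R_n$ for all $n\ge n_0$, for the scalar linear kernel and every finitely supported distribution.
\end{itemize}
\end{theorem}

\noindent{\bf Remark:} A loss that is monotone for regression with one parameter is therefore monotone in infinite dimensions as well. Smoothness is not enough. If $\psi''$ is proportional to a Gaussian density, then $\psi$ is analytic and strictly convex, but (a) fails. The implication (a)$\Rightarrow$(b) is part 2 of Corollary~\ref{cor:sch}, (b)$\Rightarrow$(c) is immediate, and (c)$\Rightarrow$(a) is proved in Appendix~\ref{app:conv}.

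\subsection{Related work}

{\bf Shapes of risk curves under the squared loss:}
The schedule $\bar cn^{-\vartheta}$ and the question of where the last peak lies are taken from \cite{LLS21}. Sharp approximations of the KRR risk are now available under conditions on the data or the eigenfunctions \cite{XHM22,CM24,MS24,RWL26}. Nakkiran et al.\ \cite{NVKM21} proved exact monotonicity of optimally tuned ridge regression for isotropic Gaussian data, and \cite{PDT24} studies monotonicity in proportional asymptotics. These works concern least squares, and the optimal tuning depends on the distribution.

{\bf Monotone learners:}
Devroye, Gy\"orfi and Lugosi \cite[Problem 6.16]{DGL96} asked whether a universally consistent classifier can be monotone. Pestov \cite{Pes22} constructed one, and Bousquet et al.\ \cite{BDK22} gave a wrapper that makes any classifier monotone; see also \cite{Mha21}. These rules are designed for the purpose. Viering, Mey and Loog \cite{VML19} asked which standard learners are monotone. They showed in \cite{LVM19} that unregularized empirical risk minimization is not, for the squared, absolute and hinge losses, and observed numerically that regularization can make matters worse. Sellke and Yin \cite{SY25} proved monotonicity of maximum likelihood in several well-specified parametric families. We know of no earlier distribution-free monotonicity theorem for kernel logistic or robust regression, and of no characterization like Theorem~\ref{thm:refined}.

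{\bf Self-concordance and other tools:}
Self-concordance serves as a sufficient condition for risk bounds in \cite{Bac10,MOBR19}, and we borrow from there the comparison of Hessians at nearby points. Differentiation in the weight of an observation is the infinitesimal jackknife \cite{Efr82}. Lemma~\ref{lem:rev} uses H\'ajek's idea of testing a statistic against a sum of independent terms \cite{Haj68}. Paying for small increases with a decreasing noise term appears in \cite{BDK22}, where the noise is injected. Here the variance of the estimator plays that role.

\subsection{Proof framework}

A heuristic, not used in the proofs, explains the exponent $1/2$. If $\lambda_n=\bar cn^{-1/2}$, then $f_n$ minimizes $\sqrt n\,\cE(f)+\mathbb G_n(f)+\frac{\bar c}2\|f\|^2$, where $\mathbb G_n$ is the empirical process of the loss. If $\mathbb G_n$ did not depend on $n$, a larger $n$ would only put more weight on $\cE$, and so could not raise $\cE(f_n)$. The difficulty is that this gain can be arbitrarily small. Every error must therefore be bounded by a fraction of the gain, uniformly in $\rho$.

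Fix $n$ and put
\[
\eps:=\frac1{n\lambda_n},\qquad \eps':=\frac1{(n+1)\lambda_{n+1}},\qquad \omega:=\sqrt n\,\eps,\qquad m:=n\eps .
\]
Let $z=z_{n+1}$ be a fresh observation. Give weight $u$ to the old data and weight $v$ to the fresh one:
\[
f_{u,v}:=\argmin_{f\in\cH}\Big\{\tfrac12\|f\|^2+u\sum_{i=1}^n\ell_{z_i}(\langle f,\phi_i\rangle)+v\,\ell_z(\langle f,\phi\rangle)\Big\},\qquad F(u,v):=\E\,\cE(f_{u,v}).
\]
The next two lemmas hold for the kernels and losses of Theorem~\ref{thm:basic}.

\begin{lemma}\label{lem:id}
We have
\[
R_{n+1}-R_n=\int_0^\eps\partial_vF(\eps,v)\,\mathrm dv-(n+1)\int_{\eps'}^{\eps}\partial_vF(u,u)\,\mathrm du .
\]
\end{lemma}
\begin{proof}
We have $R_n=F(\eps,0)$ and $R_{n+1}=F(\eps',\eps')$. By the implicit function theorem, the minimizer is a $C^1$ function of the $n+1$ individual weights. Its derivatives are bounded (by a multiple of $\sum_i|y_i|$ for the squared loss), so we may differentiate under the expectation. At equal weights the observations are exchangeable, which gives $\frac{\mathrm d}{\mathrm du}F(u,u)=(n+1)\partial_vF(u,u)$. Integrate from $(\eps,0)$ to $(\eps,\eps)$, and then along the diagonal.
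\end{proof}

\begin{lemma}\label{lem:exp}
There is $\omega_0=\omega_0(\alpha,\beta)\in(0,1]$ with the following property. If $\omega\le\omega_0$ and $\frac n{n+1}\eps\le\eps'\le\eps$, then there are numbers $\tD,\tV\ge0$ and $\tW\ge\frac12\tV-C(1+m)\tD$ such that, for all $(u,v)\in[\eps',\eps]\times[0,\eps]$,
\[
\big|\partial_vF(u,v)+\tD-v\tW\big|\lesssim \mathtt{Err}:=\omega\tD+\eps\sqrt{\tD\tV}+\eps^2\tV .
\]
\end{lemma}
Here $\tD$ is a mean squared gradient of the risk at $f_n$, and $\tV$ measures the variance contributed by one observation. The proof occupies Appendices~\ref{app:mom}--\ref{app:exp}.

\begin{proof}[Proof of Theorem~\ref{thm:basic}]
Put $\Delta_1:=(n+1)\eps'-n\eps$ and $\Delta_2:=n\eps^2-(n+1)\eps'^2$. The first two conditions in \eqref{eq:cond} say that $\omega\le\delta/C_0$ and $\Delta_1\ge\delta\eps$. With $x:=C_0\eps/(\delta n)\le1$, the third gives
\[
\Delta_2\ge n\eps^2\big(1-(1+x)^{-2}\big)\ge \tfrac12n\eps^2x=\frac{C_0\eps^3}{2\delta}.
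\]
In particular $\frac n{n+1}\eps\le\eps'\le\eps$, so $(n+1)(\eps-\eps')\le\eps$ and $\Delta_2\le\eps^2$. For $C_0\ge1/\omega_0$, Lemmas~\ref{lem:id} and~\ref{lem:exp} yield
\[
R_{n+1}-R_n\le-\Delta_1\tD-\tfrac12\Delta_2\tW+C\eps\,\mathtt{Err}.
\]
Now $\Delta_2(1+m)\le\eps(\eps+\omega^2)\le2\omega\eps$, and $C\eps^2\sqrt{\tD\tV}\le\frac\delta2\eps\tD+\frac{C^2}{2\delta}\eps^3\tV$. Hence, for some $C'=C'(\alpha,\beta)$,
\[
R_{n+1}-R_n\le-\Big(\frac\delta2-C'\omega\Big)\eps\tD-\Big(\frac{\Delta_2}4-\frac{C'\eps^3}{\delta}\Big)\tV .
\]
Both brackets are nonnegative once $C_0\ge8C'$.
\end{proof}

\section{Discussion on Schedules, Losses and Kernels}\label{sec:dis}

\subsection{Risk trend for self-concordant losses}

\begin{corollary}\label{cor:sch}
In the setting of Theorem~\ref{thm:basic}, let $C_1:=192\,C_0$.\\
1) If $\lambda_n=\bar cn^{-\vartheta}$ with $\bar c>0$ and $0<\vartheta<1/2$, then $R_{n+1}\le R_n$ for all
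\[
n\ge n_*:=\Big(\frac{C_1}{\bar c\,\vartheta(1-2\vartheta)}\Big)^{\frac2{1-2\vartheta}} .
\]
2) If $\lambda_n=\bar c\,(n^{-1/2}-\frac14n^{-1})$ with $\bar c\ge C_1$, then $R_{n+1}\le R_n$ for all $n\ge1$.
\end{corollary}
\begin{proof}
We use $(1+1/n)^r\ge1+r/(2n)$ for $r\ge0$.

In case 1, the two ratios in \eqref{eq:cond} are at least $1+\frac\vartheta{2n}$ and $1+\frac{1-2\vartheta}{4n}$. Also $n\lambda_n\ge\sqrt n\lambda_n\ge C_1/(\vartheta(1-2\vartheta))$. So \eqref{eq:cond} holds with $\delta=\vartheta/2$.

In case 2, $-\mathrm d\log\lambda_n/\mathrm d\log n=\frac{2\sqrt n-1}{4\sqrt n-1}\ge\frac13$, so the first ratio is at least $1+\frac1{6n}$. Next, $\sqrt n\lambda_n=\bar c\,(1-\frac1{4\sqrt n})\ge\frac34\bar c$. The second ratio is at least $1+\frac14(n^{-1/2}-(n+1)^{-1/2})\ge1+\frac1{24}n^{-3/2}$. So \eqref{eq:cond} holds with $\delta=1/6$.
\end{proof}

The number $n_*$ bounds the position of the last peak of the true risk. Like the peak point of the variance bound in \cite{LLS21}, it moves to the left as $\bar c$ grows.

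\subsection{When the risk must increase}

\begin{proposition}\label{pro:neg}
Fix $n\ge1$ and $\lambda_n,\lambda_{n+1}>0$, and take the scalar linear kernel. In each of the following cases, some finitely supported distribution has $R_{n+1}>R_n$.\\
1) The loss is logistic, squared, or any Lipschitz regression loss, and $\sqrt{n+1}\,\lambda_{n+1}\le\sqrt n\,\lambda_n$.\\
2) The loss is a Lipschitz regression loss that has a kink or is affine on an interval, and $\lambda_{n+1}<\lambda_n$.\\
3) The loss is the hinge loss $(1-yt)_+$, and $\lambda_{n+1}<\min\{\lambda_n,1\}$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

By case 1, the range $\vartheta<1/2$ in Corollary~\ref{cor:sch} is sharp, and the critical schedule needs a lower-order correction. Case 2 covers the absolute, quantile, $\epsilon$-insensitive and Huber losses. Thus the Huber and pseudo-Huber losses fall on opposite sides.

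\begin{proposition}\label{pro:ker}
Let $\psi$ define a Lipschitz regression loss that satisfies Assumption~\ref{ass:l}, with $\psi'(0)=0$. For every $n\ge1$ and $\lambda_n,\lambda_{n+1}>0$, there are a kernel with $0\le k\le1$ and a finitely supported distribution such that $R_{n+1}>R_n$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}
Hence no single schedule serves all values of $\alpha$.

\section{Examples}\label{sec:ex}

{\bf Kernel logistic regression:}
Under Assumptions~\ref{ass:k} and~\ref{ass:l}, the standard stability argument \cite{BE02} gives
\begin{equation}\label{eq:rate}
R_n\le\cE(f)+\frac{\lambda_n}2\|f\|^2+\frac1{n\lambda_n}\qquad\text{for all }f\in\cH .
\end{equation}
Indeed, $\|f_{\eps,\eps}-f_{\eps,0}\|\le\eps$, so $R_n\le\E\,\ell_z(\langle f_{\eps,\eps},\phi\rangle)+\eps$. By exchangeability, this expectation is the expected mean training loss of $f_{\eps,\eps}$, which is at most $\cE(f)+\|f\|^2/(2(n+1)\eps)$.

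\begin{corollary}\label{cor:klr}
Take the logistic loss, the kernel $\frac12(1+e^{-\|\bm x-\bm x'\|_2^2})$ on $\mathbb R^d$, and $\lambda_n=\bar c\,(n^{-1/2}-\frac14n^{-1})$, where $\bar c$ is a large enough absolute constant. For every $d$ and every distribution on $\mathbb R^d\times\{\pm1\}$, the expected logistic risk is nonincreasing in $n\ge1$ and converges to the Bayes logistic risk. Moreover, $R_n\le\cE(f)+C(1+\|f\|^2)n^{-1/2}$ for all $f\in\cH$.
\end{corollary}
\begin{proof}
Apply Corollary~\ref{cor:sch} with $\alpha=1/2$ and $\beta=1$, and then \eqref{eq:rate}. The space $\cH$ contains the Gaussian RKHS, which is dense in $L^1(\mu)$ for every finite measure $\mu$ on $\mathbb R^d$ \cite[Theorem 4.63]{SC08}. The risk is Lipschitz on $L^1(\rho_X)$, and truncations of the log-odds approach the Bayes risk.
\end{proof}

{\bf Robust regression:}
With the same kernel and a schedule of the same form, log-cosh and pseudo-Huber regression are monotone and satisfy the same rate. No moment of $y$ is needed.

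{\bf KRR in high dimensions:}
Take the kernel $\exp(-\|\bm x-\bm x'\|_2^2/d)$ used in \cite{LLS21}, and inputs with $\|\bm x\|_2^2\le Kd$. Then $\alpha=e^{-4K}$, so for $0<\vartheta<1/2$ the number $n_*$ does not depend on $d$. In particular, there is no peak near $n=d$ once $d$ is large. Let $f_\rho(\bm x)=\E[y\mid\bm x]$. Applying Corollary~\ref{cor:sch} to the labels $f_\rho(\bm x)$ and $y-f_\rho(\bm x)$ shows that the expected bias and the expected variance are each nonincreasing for $n\ge n_*$.

\section{Conclusion}\label{sec:con}

Regularization of order $n^{-1/2}$ removes all peaks of the learning curve when the loss is self-concordant. Among Lipschitz regression losses, no other loss admits a monotone critical schedule. The results concern the risk measured in the training loss and say nothing about monotonicity of the classification error. We have not computed the constant $C_0$. It remains open which smooth, strictly convex losses outside Assumption~\ref{ass:l} become monotone under non-critical schedules, and whether Theorem~\ref{thm:basic} extends to multiclass losses.

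\begin{thebibliography}{MOBR19}\small
\bibitem[Bac10]{Bac10} F. Bach, \emph{Self-concordant analysis for logistic regression}, Electronic Journal of Statistics 4 (2010), 384--414.
\bibitem[BDK+22]{BDK22} O. Bousquet, A. Daniely, H. Kaplan, Y. Mansour, S. Moran, and U. Stemmer, \emph{Monotone learning}, COLT, 2022.
\bibitem[BE02]{BE02} O. Bousquet and A. Elisseeff, \emph{Stability and generalization}, JMLR 2 (2002), 499--526.
\bibitem[BHMM19]{BHMM19} M. Belkin, D. Hsu, S. Ma, and S. Mandal, \emph{Reconciling modern machine-learning practice and the classical bias--variance trade-off}, PNAS 116 (2019), 15849--15854.
\bibitem[CM24]{CM24} C. Cheng and A. Montanari, \emph{Dimension free ridge regression}, Annals of Statistics 52 (2024).
\bibitem[DGL96]{DGL96} L. Devroye, L. Gy\"orfi, and G. Lugosi, \emph{A probabilistic theory of pattern recognition}, Springer, 1996.
\bibitem[Efr82]{Efr82} B. Efron, \emph{The jackknife, the bootstrap and other resampling plans}, SIAM, 1982.
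\bibitem[H\'aj68]{Haj68} J. H\'ajek, \emph{Asymptotic normality of simple linear rank statistics under alternatives}, Annals of Mathematical Statistics 39 (1968), 325--346.
\bibitem[LLS21]{LLS21} F. Liu, Z. Liao, and J. A. K. Suykens, \emph{Kernel regression in high dimensions: Refined analysis beyond double descent}, AISTATS, 2021; arXiv:2010.02681.
\bibitem[LRZ20]{LRZ20} T. Liang, A. Rakhlin, and X. Zhai, \emph{On the multiple descent of minimum-norm interpolants and restricted lower isometry of kernels}, COLT, 2020.
\bibitem[LVM19]{LVM19} M. Loog, T. Viering, and A. Mey, \emph{Minimizers of the empirical risk and risk monotonicity}, NeurIPS, 2019.
\bibitem[McD89]{McD89} C. McDiarmid, \emph{On the method of bounded differences}, Surveys in Combinatorics, 1989, 148--188.
\bibitem[Mha21]{Mha21} Z. Mhammedi, \emph{Risk monotonicity in statistical learning}, NeurIPS, 2021.
\bibitem[MOBR19]{MOBR19} U. Marteau-Ferey, D. Ostrovskii, F. Bach, and A. Rudi, \emph{Beyond least-squares: Fast rates for regularized empirical risk minimization through self-concordance}, COLT, 2019.
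\bibitem[MS24]{MS24} T. Misiakiewicz and B. Saeed, \emph{A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator}, arXiv:2403.08938.
\bibitem[NVKM21]{NVKM21} P. Nakkiran, P. Venkat, S. Kakade, and T. Ma, \emph{Optimal regularization can mitigate double descent}, ICLR, 2021.
\bibitem[PDT24]{PDT24} P. Patil, J.-H. Du, and R. J. Tibshirani, \emph{Optimal ridge regularization for out-of-distribution prediction}, arXiv:2404.01233.
\bibitem[Pes22]{Pes22} V. Pestov, \emph{A universally consistent learning rule with a universally monotone error}, JMLR 23 (2022).
\bibitem[RWL26]{RWL26} L. Rizzi, A. Wortsman Zurich, and B. Loureiro, \emph{Learning between the peaks: sharp asymptotics for kernel ridge regression under power-law anisotropy}, arXiv:2608.28564.
\bibitem[SC08]{SC08} I. Steinwart and A. Christmann, \emph{Support vector machines}, Springer, 2008.
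\bibitem[SY25]{SY25} M. Sellke and S. Yin, \emph{On learning-curve monotonicity for maximum likelihood estimators}, arXiv:2512.10220.
\bibitem[VML19]{VML19} T. Viering, A. Mey, and M. Loog, \emph{Open problem: Monotonicity of learning}, COLT, 2019.
\bibitem[XHM+22]{XHM22} L. Xiao, H. Hu, T. Misiakiewicz, Y. M. Lu, and J. Pennington, \emph{Precise learning curves and higher-order scaling limits for dot product kernel regression}, arXiv:2205.14846.
\end{thebibliography}

\clearpage
\appendix

\noindent The appendix has four parts.
\begin{itemize}
\item Section~\ref{app:mom} sets up the notation and the moment bounds.
\item Section~\ref{app:stab} compares the estimator at different weights $(u,v)$.
\item Section~\ref{app:exp} proves Lemma~\ref{lem:exp}.
\item Section~\ref{app:conv} proves the converse results.
\end{itemize}

\section{Notation and moment bounds}\label{app:mom}

In Sections~\ref{app:mom}--\ref{app:exp}, Assumptions~\ref{ass:k} and~\ref{ass:l} and the hypotheses of Lemma~\ref{lem:exp} are in force, with $\omega_0$ small enough. The squared loss is treated in Section~\ref{app:sq}. We have $\|\phi\|=1$, $|a|\le1$, $0\le b\le\beta$, and
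\[
\eps\le\omega,\qquad \eps m=\omega^2,\qquad \eps(1+m)\le2\omega,\qquad 1+m\le2n,\qquad 0\le(\eps-u)n\le\eps .
\]
Let $f_*$ minimize $\frac12\|f\|^2+m\cE(f)$, and let $f_0:=f_{\eps,0}$ be the estimator with $n$ data. The subscripts $*$ and $0$ on $a,b,g,\Sigma$ mean evaluation at $f_*$ and $f_0$. Without them, evaluation is at $f=f_{u,v}$. An index $i\le n$ refers to $z_i$, and no index refers to the fresh point $z$. The expectation over $z$ alone is $\E_z$. Put
\[
H:=I+u\sum_ib_i\,\phi_i\otimes\phi_i+vb\,\phi\otimes\phi,\qquad q:=aH^{-1}\phi=-\partial_vf_{u,v},\qquad \tau:=\langle\phi,H^{-1}\phi\rangle,
\]
and let $H_0,q_0,\tau_0$ be their values at $(\eps,0)$. The population versions are $A:=I+m\Sigma_*$ and $q_*:=a_*A^{-1}\phi$. Define
\[
\tD:=\E\|g_0\|^2_{H_0^{-1}},\qquad \tV:=\E\|q_*\|_{\Sigma_*}^2,\qquad s^2:=\E a_*^2,\qquad h:=\E b_*,\qquad \sigma:=\frac h{1+mh}.
\]
Since $\|\Sigma_*\|\le\tr\Sigma_*=h\le\beta$, we have $\Sigma_*\preceq\sigma A$ and $\tV\le\beta$.

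The constant $\alpha$ enters only through the next lemma.

\begin{lemma}\label{lem:floor}
We have $hs^2\lesssim(1+m)^2\tV$ and $\sigma s^2\lesssim(1+m)\tV$.
\end{lemma}
\begin{proof}
Assumption~\ref{ass:k} gives $\langle\phi,\Sigma_*\phi\rangle\ge\alpha^2h$ for every feature $\phi$. Also $\Sigma_*A^{-2}\succeq\Sigma_*/(1+mh)^2$. Hence $\tV\ge\alpha^2s^2h/(1+mh)^2$.
\end{proof}

The fluctuations of the training data are described by
\[
S:=\sum_i(a_{*i}\phi_i-g_*),\qquad Z:=\sum_i(b_{*i}\,\phi_i\otimes\phi_i-\Sigma_*),\qquad U:=\frac{\|S\|+\|Z\|_{\rm HS}}{\sqrt n}.
\]
We write $x\lU y$ for $x\le Ce^{CU}y$, and $x\asymp_Uy$ if this holds in both directions. We have $\E U\le1+\beta$. Replacing or deleting one observation changes $U$ by at most $c:=(2+2\beta)/\sqrt n$. The bounded differences inequality \cite{McD89} states that then $\E e^{K(U-\E U)}\le e^{K^2nc^2/8}$. So $\E e^{KU}\lesssim1$ for each constant $K\ge0$.

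\begin{lemma}\label{lem:wm}
Let $K\ge0$ be a constant and $\Omega:=e^{KU}$.\\
1) Let $\xi_i=\xi(z_i)$ be centered vectors in a Hilbert space, $T:=\sum_i\xi_i$, and $\mu:=n\E\|\xi_1\|^2$. Then
\[
\E[\Omega\|T\|^2]\lesssim\mu,\qquad \E[\Omega\|T\|^4]\lesssim\mu^2+n\E\|\xi_1\|^4 .
\]
2) Let $\zeta_i=\zeta(z_i)\ge0$ and $\bar\zeta:=\frac1n\sum_i\zeta_i$. Then $\E[\Omega\bar\zeta]\lesssim\E\zeta_1$ and $\E[\Omega\bar\zeta^2]\lesssim(\E\zeta_1)^2+\E\zeta_1^2/n$.
\end{lemma}
\begin{proof}
Let $\Omega'$ and $T'$ be obtained by deleting the first summand from $S$, $Z$ and $T$. They are independent of $z_1$, and $\Omega\asymp\Omega'$, $|\Omega-\Omega'|\lesssim\Omega'/\sqrt n$. Put $M_j:=\E[\Omega\|T\|^j]$. Jensen's inequality in $z_1$ gives $\E[\Omega'\|T'\|^j]\lesssim M_j$ for $j=0,1,2,3$. Let $p\in\{2,4\}$, with $\E\|\xi_1\|^p<\infty$. Symmetry and $\E\xi_1=0$ give
\[
M_p=n\,\E\big\langle\Omega\|T\|^{p-2}T-\Omega'\|T'\|^{p-2}T',\,\xi_1\big\rangle .
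\]
The difference inside the inner product has norm
\[
\lesssim\Omega'\big(n^{-1/2}\|T'\|^{p-1}+\|T'\|^{p-2}\|\xi_1\|+\|\xi_1\|^{p-1}\big).
\]
By independence, $M_p\lesssim\sqrt\mu\,M_{p-1}+\mu M_{p-2}+n\E\|\xi_1\|^p$. Here $M_p$ is finite because $U$ is bounded, and $M_j\lesssim M_p^{j/p}$ by H\"older's inequality. Young's inequality now gives part 1. For part 2, expand $\bar\zeta$ and $\bar\zeta^2$, and delete from $\Omega$ the one or two observations that occur in each term.
\end{proof}

Put $\widehat\Sigma:=\Sigma_*+Z/n\succeq0$ and $B:=\Sigma_*+\widehat\Sigma$. The errors below are controlled by the random variable
\[
Y:=\E_z\|q_*\|_B^2+\frac1n\E_z\|Zq_*\|^2+\frac{\sigma}{1+m}\,\frac{\|S\|^2}n .
\]

\begin{lemma}\label{lem:Y}
For each constant $K\ge0$, we have $\E[e^{KU}Y]\lesssim\tV$ and $\E[e^{KU}Y^2]\lesssim\tV^2+\tV/n$.
\end{lemma}
\begin{proof}
Let $\Gamma:=\E[q_*\otimes q_*]$, so that $\tr\Gamma\le1$ and $\tr(\Sigma_*\Gamma)=\tV$. We apply Lemma~\ref{lem:wm} to each term of $Y$.

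The first term is $\tV+\bar\zeta$, where $\zeta_i=b_{*i}\langle\phi_i,\Gamma\phi_i\rangle\le\beta$ has mean $\tV$.

The second is $\frac1n\|Z\Gamma^{1/2}\|_{\rm HS}^2$. The summands of $Z\Gamma^{1/2}$ are centered, have norm at most $2\beta$, and have second moment at most $\beta\tV$.

In the third, the summands of $S$ have norm at most $2$ and second moment at most $s^2$. Also $\sigma s^2/(1+m)\lesssim\tV$ by Lemma~\ref{lem:floor}.
\end{proof}

\section{Stability of the estimator}\label{app:stab}

\begin{lemma}\label{lem:stab}
For every training sample and all $(u,v)\in[\eps',\eps]\times[0,\eps]$,
\begin{align}
&|b-b_0|\lesssim\eps b_0,\qquad \pm(\Sigma-\Sigma_0)\lesssim\eps\Sigma_0,\qquad \pm(H-H_0)\lesssim\eps H_0,\label{s1}\\
&b_0\asymp_Ub_*,\qquad \pm(\Sigma-\Sigma_*)\lU\omega\Sigma_*,\qquad H_0\asymp_UA,\label{s2}\\
&\E_z\|q_0-q_*\|_B^2\lU\omega^2Y,\qquad \E_z\|q_0\|_B^2\lU Y,\qquad \E_za_0^2\lU s^2+\|S\|^2/n,\label{s3}\\
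&\E_z\|q-q_0\|_B^2+\E_z\|f-f_0\|_{\Sigma_*}^2\lU\eps^2Y,\qquad \E_z\|q-q_0\|^2_{H_0}\lU\eps^2(\E_za_0^2+Y),\label{s4}\\
&|\langle g-g_0,\xi\rangle|\lU\|f-f_0\|_{\Sigma_*}\|\xi\|_{\Sigma_*}\ \text{ for all }\xi\in\cH,\qquad \|g-g_0\|_{H_0^{-1}}\lU\sigma\eps .\label{s5}
\end{align}
\end{lemma}

\begin{proof}
{\bf Curvatures.} Let $\hat g:=\frac1n\sum_ia_{0i}\phi_i$. The first-order conditions are $f_*=-mg_*$, $f_0=-m\hat g$ and $f=-u\sum_ia_i\phi_i-va\phi$. Subtracting them gives
\begin{equation}\label{eq:diff}
H_1(f_0-f_*)=-\eps S,\qquad H_2(f-f_0)=(\eps-u)n\hat g-va\phi .
\end{equation}
Here $H_1=I+\eps\sum_i\bar b_i\,\phi_i\otimes\phi_i$, with $\bar b_i$ the mean curvature of $z_i$ on the segment $[f_*,f_0]$. The operator $H_2$ is defined in the same way with $u$ and $[f_0,f]$. Both dominate $I$, so
\[
\|f_0-f_*\|\le\omega U,\qquad \|\hat g-g_*\|\le\|S\|/n,\qquad \|f-f_0\|\le2\eps .
\]
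Assumption~\ref{ass:l} now gives the bounds on $b$ and $\Sigma$ in \eqref{s1} and \eqref{s2}. It also gives the first bound in \eqref{s5}, because $g-g_0$ is an average of Hessians applied to $f-f_0$.

Let $\widetilde H:=H-vb\,\phi\otimes\phi$. Since $|ub_i-\eps b_{0i}|\lesssim(\eps+\frac1n)\eps b_{0i}$, we have $\pm(\widetilde H-H_0)\lesssim(\eps+\frac1n)(H_0-I)$. Together with $\frac1n(H_0-I)\preceq\beta\eps I$ and $vb\le\beta\eps$, this completes \eqref{s1}.

\smallskip\noindent{\bf Resolvents.} Call an operator $G=I+\eps\sum_i\theta_ib_{*i}\,\phi_i\otimes\phi_i$ \emph{admissible} if $|\log\theta_i|\le\beta(U+2)+\log2$ for all $i$. The operators $H_0,H_1,H_2,\widetilde H$ and $\widehat A:=I+m\widehat\Sigma$ are admissible. Since $\widehat A-A=\eps Z$ has norm at most $U$ and both operators dominate $I$, we have $\widehat A\asymp_UA$. Also $B\preceq2\beta I$ and $mB\preceq A+\widehat A$. Every admissible $G$ therefore satisfies
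\begin{equation}\label{eq:adm}
G\asymp_UA,\qquad \Sigma_*\lU\sigma G,\qquad B\lU\frac G{1+m}.
\end{equation}
This completes \eqref{s2}. By \eqref{eq:diff}, $\|f-f_0\|_{H_2}\le2\eps$. So the second bound in \eqref{s5} follows from the first and \eqref{eq:adm}.

Let $G,G'$ be admissible with $|\theta_i-\theta_i'|\le\theta$ for all $i$, and let $\xi\in\cH$. The vector $\eta:=(G^{-1}-G'^{-1})\xi$ satisfies
\[
\|\eta\|_G^2=\langle\eta,(G'-G)G'^{-1}\xi\rangle\le m\theta\,\|\eta\|_B\|G'^{-1}\xi\|_B .
\]
By \eqref{eq:adm},
\begin{equation}\label{eq:res}
\|(G^{-1}-G'^{-1})\xi\|_B\lU\frac{m\theta}{1+m}\,\|G'^{-1}\xi\|_B .
\end{equation}
Define the seminorm $N(\xi):=\|\widehat A^{-1}\xi\|_B$, which does not depend on $z$. It follows that
\begin{equation}\label{eq:N}
\|G^{-1}\xi\|_B\asymp_UN(\xi)\lU\frac{\|\xi\|}{\sqrt{1+m}}\qquad\text{for every admissible }G .
\end{equation}

\smallskip\noindent{\bf From $f_*$ to $f_0$.} We have $\widehat A^{-1}a_*\phi=q_*-\eps\widehat A^{-1}Zq_*$. With Jensen's inequality, this gives
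\begin{equation}\label{eq:Ng}
N(g_*)^2\le\E_zN(a_*\phi)^2\lU Y .
\end{equation}
By \eqref{eq:diff} and \eqref{eq:adm},
\[
\E_z(a_0-a_*)^2\lU\|f_0-f_*\|_{\Sigma_*}^2\lU\sigma\eps^2\|S\|^2,
\]
which gives the last bound in \eqref{s3}. Now write
\[
q_0-q_*=(a_0-a_*)H_0^{-1}\phi+(H_0^{-1}-\widehat A^{-1})a_*\phi-\eps\widehat A^{-1}Zq_* .
\]
Each of the three terms has $\E_z\|\cdot\|_B^2\lU\omega^2Y$. For the first and third, use \eqref{eq:N} and the definition of $Y$. For the second, use \eqref{eq:res} with $\theta\lU\omega$, and then \eqref{eq:Ng}. This proves \eqref{s3}.

\smallskip\noindent{\bf From $f_0$ to $f$.} Split $\hat g=g_*+(\hat g-g_*)$ in \eqref{eq:diff}. Using \eqref{eq:adm}, \eqref{eq:N}, \eqref{eq:Ng} and $1+m\le2n$, we get
\begin{equation}\label{eq:ff}
\|f-f_0\|_{\Sigma_*}\lU\eps\Big(N(g_*)+\frac{\sqrt\sigma\,\|S\|}n\Big)+v|a|N(\phi)\lU\eps\sqrt Y+v|a|N(\phi).
\end{equation}
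Let $\tilde a$ be the slope of $z$ at $f_{u,0}$, and put $\varrho:=|\tilde a-a_0|/\eps$. Since $f_{u,0}$ does not depend on $z$, \eqref{eq:ff} with $v=0$ gives
\[
\E_z\varrho^2\lU\eps^{-2}\|f_{u,0}-f_0\|_{\Sigma_*}^2\lU Y .
\]
Strong convexity gives $\|f-f_{u,0}\|\le v|\tilde a|$, so $|a-\tilde a|\le\beta\eps|\tilde a|$. Therefore
\[
|a-a_0|\lesssim\eps(|a_0|+\varrho).
\]
By the Sherman--Morrison formula, $q=a\widetilde H^{-1}\phi/(1+vb\langle\phi,\widetilde H^{-1}\phi\rangle)$. Apply \eqref{eq:res} to $\widetilde H$ and $H_0$ with $\theta\lU\eps+\frac1n$, and note that $\frac m{1+m}(\eps+\frac1n)=\eps$. This gives
\[
\|q-q_0\|_B\lU\eps(|a_0|+\varrho)N(\phi).
\]
By \eqref{eq:N} and \eqref{s3}, $\E_z[(|a_0|+\varrho)^2N(\phi)^2]\lU Y$. Together with \eqref{eq:ff}, this proves the first part of \eqref{s4}. Finally, \eqref{s1} gives $\|q-q_0\|_{H_0}\lesssim\eps(|a_0|+\varrho)$, which proves the second part.
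\end{proof}

By Lemmas~\ref{lem:wm}--\ref{lem:stab}, for each constant $K\ge0$,
\begin{equation}\label{eq:cons}
\E\|g-g_0\|^2\lesssim\eps^2\tV,\qquad \E[e^{KU}a_0^2]\lesssim s^2,\qquad \E_z\|q\|_B^2\lU Y .
\end{equation}

\section{Proof of Lemma~\ref{lem:exp}}\label{app:exp}

\subsection{Variance forces a gradient}

A fluctuating estimator cannot always have a small risk gradient. The following quantitative form of this fact lets us work without a fourth derivative of the loss, and so under exactly the condition that Theorem~\ref{thm:refined} shows to be necessary.

\begin{lemma}\label{lem:rev}
We have $\omega\tV\lesssim\sqrt\tD+\eps\sqrt\tV$.
\end{lemma}
\begin{proof}
Let $\bar q:=\E q_*$ and
\[
P:=\sum_{i=1}^{n+1}(q_{*i}-\bar q)=A^{-1}(S+a_*\phi-g_*).
\]
Let $g_+$ be the gradient of $\cE$ at $f_{\eps,\eps}$. By \eqref{s2}, $\|P\|_{H_0}\lU\sqrt n$. So the Cauchy--Schwarz inequality and \eqref{eq:cons} give
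\[
|\E\langle g_+,P\rangle|\lesssim\sqrt n\,\big(\sqrt\tD+\eps\sqrt\tV\big).
\]
On the other hand, $g_+$ is symmetric in the $n+1$ observations, and $g_0$ is independent of $z$. Since $\partial_vg=-\Sigma q$, with $u=\eps$ we obtain
\[
-\E\langle g_+,P\rangle=(n+1)\,\E\langle g_0-g_+,q_*-\bar q\rangle=(n+1)\int_0^\eps\E\langle\Sigma q,q_*-\bar q\rangle\,\mathrm dv .
\]
By \eqref{s2}--\eqref{s4} and Lemma~\ref{lem:Y}, replacing $\Sigma q$ with $\Sigma_*q_*$ changes the integrand by $\mathcal O(\omega\tV)$. The integrand is therefore $\tV-\|\bar q\|_{\Sigma_*}^2+\mathcal O(\omega\tV)$.

It remains to bound $\bar q$. Since $\E_zq_0=H_0^{-1}g_0$, \eqref{s3} gives $\|\bar q\|_{\Sigma_*}\lesssim\sqrt\tD+\omega\sqrt\tV$. Also $\|\bar q\|_{\Sigma_*}\le\sqrt\tV\le\sqrt\beta$. Hence $\|\bar q\|^2_{\Sigma_*}\lesssim\sqrt\tD+\omega\tV$. Combining these bounds gives $\omega(1-C\omega)\tV\lesssim\sqrt\tD+\eps\sqrt\tV$, and the claim follows for small $\omega_0$.
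\end{proof}

\subsection{The expansion}

We have $\partial_vF=-\E\langle g,q\rangle$. At $v=0$, neither $g$ nor $H$ depends on $z$, and $\E_zq=H^{-1}g$. Thus $\partial_vF(u,0)=-\E\|g\|^2_{H^{-1}}$. By \eqref{s1} and \eqref{eq:cons},
\begin{equation}\label{eq:zero}
|\partial_vF(u,0)+\tD|\lesssim\eps\tD+\eps\sqrt{\tD\tV}+\eps^2\tV\le\mathtt{Err}.
\end{equation}
The curvatures are Lipschitz in $v$. For almost every $v$ we have $|\partial_vb_i|\le\beta b_i|\langle\phi_i,q\rangle|$ and $|\partial_vb|\le\beta b$. Differentiate $q=aH^{-1}\phi$, using $\partial_va=-ab\tau$ and $\partial_vg=-\Sigma q$. This gives
\begin{equation}\label{eq:three}
-\partial_v\langle g,q\rangle=\underbrace{\|q\|_\Sigma^2}_{T_1}+\underbrace{(2b+v\,\partial_vb)\,\tau\langle g,q\rangle}_{T_2}+\underbrace{u\sum_i\partial_vb_i\,\langle\phi_i,q\rangle\langle\phi_i,H^{-1}g\rangle}_{T_3}.
\end{equation}
Define
\[
\tW_1:=\E\|q_0\|_{\Sigma_0}^2,\qquad \tW_2:=2\,\E\big[b_0\tau_0\langle g_0,q_0\rangle\big],\qquad \tW:=\tW_1+\tW_2 .
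\]

\noindent{\bf The term $T_1$.} By \eqref{s1}--\eqref{s4} and Lemma~\ref{lem:Y},
\[
|\E T_1-\tW_1|\lesssim\eps\tV,\qquad |\tW_1-\tV|\lesssim\omega\tV .
\]

\noindent{\bf The term $T_2$.} By the Cauchy--Schwarz inequality in $z$ and \eqref{eq:adm},
\[
\E_z\big[b_0|\langle g_0,q_0\rangle|\big]\le(\beta\,\E_za_0^2)^{1/2}\|H_0^{-1}g_0\|_{\Sigma_0}\lU(\sigma\,\E_za_0^2)^{1/2}\|g_0\|_{H_0^{-1}}.
\]
So \eqref{eq:cons} and Lemma~\ref{lem:floor} give $|\tW_2|\lesssim\sqrt{\sigma s^2\tD}\lesssim\sqrt{(1+m)\tD\tV}$. For small $\omega_0$, this proves $\tW\ge\frac12\tV-C(1+m)\tD$.

Next, \eqref{s1} gives $(2b+v\,\partial_vb)\tau=2b_0\tau_0+\mathcal O(\eps b_0)$. Since $\|q_0\|_{H_0}\le|a_0|$,
\[
\big|T_2-2b_0\tau_0\langle g_0,q_0\rangle\big|\lesssim|\langle g-g_0,q\rangle|+b_0\|g_0\|_{H_0^{-1}}\big(\eps|a_0|+\|q-q_0\|_{H_0}\big).
\]
By \eqref{s4}, \eqref{s5} and \eqref{eq:cons}, the first term on the right has expectation $\lesssim\eps\tV$. For the second, $g_0$ and $H_0$ do not depend on $z$, and $\E_zb_0^2\lU h$. By \eqref{s4}, \eqref{eq:cons} and Lemma~\ref{lem:floor}, its expectation is
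\[
\lesssim\eps\sqrt{\tD\,h(s^2+\tV)}\lesssim\eps(1+m)\sqrt{\tD\tV}\lesssim\sqrt{\tD\tV}.
\]
Hence $|\E T_2-\tW_2|\lesssim\eps\tV+\sqrt{\tD\tV}$.

\smallskip\noindent{\bf The term $T_3$.} Since $H\succeq I$, we have $|\langle\phi_i,H^{-1}g\rangle|\le\|g\|_{H^{-1}}$. By \eqref{s1} and \eqref{s5},
\[
|T_3|\le\beta\eps\|g\|_{H^{-1}}\sum_ib_i\langle\phi_i,q\rangle^2\lU m\big(\|g_0\|_{H_0^{-1}}+\sigma\eps\big)\|q\|_B^2 .
\]
Take $\E_z$, and then use both parts of Lemma~\ref{lem:Y} and $m\sigma\le1$. This gives
\[
\E|T_3|\lesssim m\sqrt\tD\,\big(\tV+\sqrt{\tV/n}\big)+\eps\tV .
\]
By Lemma~\ref{lem:rev},
\[
\eps\,\E|T_3|\lesssim\omega^2\tV\sqrt\tD+\omega\eps\sqrt{\tD\tV}+\eps^2\tV\lesssim\mathtt{Err}.
\]

\smallskip
Altogether, $\eps\,|\E(T_1+T_2+T_3)-\tW|\lesssim\mathtt{Err}$. Integrating \eqref{eq:three} from $0$ to $v\le\eps$ and adding \eqref{eq:zero} proves Lemma~\ref{lem:exp} under Assumption~\ref{ass:l}.\qed

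\subsection{The squared loss}\label{app:sq}

Here the curvature $b=k(\bm x,\bm x)\le1$ does not depend on $f$, and the slopes are square integrable but unbounded. Take $\beta=1$ and $U:=\|Z\|_{\rm HS}/\sqrt n$. Lemma~\ref{lem:wm} holds for this $U$ with the same proof.

Apart from the bounds on $U$, the inequality $|a|\le1$ was used for two purposes. The first was to compare curvatures at different points and to bound $\partial_vb$. These bounds are now trivial. The second was to estimate $T_3$, through the second bound of Lemma~\ref{lem:Y}, the second bound in \eqref{s5}, and Lemma~\ref{lem:rev}. These are not needed, because $T_3=0$. The remaining steps involve only second moments of the slopes and are unchanged.\qed

\section{Proofs of the converse results}\label{app:conv}

Write $\eps_n:=1/(n\lambda_n)$. For the scalar linear kernel, $f_n(x)=w_nx$, where $w_n$ minimizes $\frac12w^2+\eps_n\sum_i\ell(y_i,wx_i)$.

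\subsection{A necessary condition on the loss}

At points $t$ where $\psi$ is differentiable, let $D_\psi(t,r):=\psi(t+r)-\psi(t)-r\psi'(t)$.

\begin{lemma}\label{lem:nec}
Let $\psi$ define a Lipschitz regression loss. Suppose that $R_{n+1}\le R_n$ for the scalar linear kernel and all finitely supported distributions. Then, for all $|r|\le1$ and all $t$ where $\psi$ is differentiable,
\begin{equation}\label{eq:breg}
(n+1)\,D_\psi(t,r\eps_{n+1})\le n\,D_\psi(t,r\eps_n).
\end{equation}
The same holds for all $t$ when $\psi$ is replaced by its convolution $\tilde\psi$ with a smooth, compactly supported probability density.
\end{lemma}
\begin{proof}
One of the two asymptotic slopes of $\psi$ equals some $\varsigma\in\{\pm1\}$. As $y_\infty$ tends to the corresponding infinity, $\psi(x-y_\infty)-\psi(-y_\infty)\to\varsigma x$ locally uniformly in $x$.

Let $\xi$ be a centered, finitely supported random variable in $[-1,1]$. Draw $(x,y)=(-\varsigma\xi,y_\infty)$ with probability $1-p$, and $(x,y)=(1,-t)$ with probability $p$. All minimizers lie in a fixed compact interval, the objectives are strongly convex, and there are finitely many possible samples. So $R_{n+1}\le R_n$ passes to the limit in $y_\infty$.

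In that limit, points of the first kind have loss $-\xi w$, and $\cE(w)=p\,(\psi(t+w)-\psi(t))$. If a sample of size $j$ has no point of the second kind, then $w_j=\eps_j(\xi_1+\dots+\xi_j)$. Divide by $p$ and let $p\to0$. This gives
\[
\E\,\psi\big(t+\eps_{n+1}(\xi_1+\dots+\xi_{n+1})\big)\le\E\,\psi\big(t+\eps_n(\xi_1+\dots+\xi_n)\big).
\]
Now let $\xi=r$ with probability $\pi\le1/2$, and $\xi=-r\pi/(1-\pi)$ otherwise. As $\pi\to0$, the right side is $\psi(t)+\pi nD_\psi(t,r\eps_n)+o(\pi)$, and the left side has the same form with $n+1$. This proves \eqref{eq:breg}. It holds for almost every $t$ and is linear in $\psi$, so it is preserved by convolution.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:refined}, (c)$\Rightarrow$(a)}

For a critical schedule, $\eps_n$ is of order $n^{-1/2}$, and there is $K>0$ such that $1-1/(\bar c^2n\eps_n^2)\le K\eps_n$ for all large $n$. Fix a mollification $\tilde\psi$, a point $t$ and a sign. By Lemma~\ref{lem:nec}, the sequence $nD_{\tilde\psi}(t,\pm\eps_n)$ is nonincreasing for $n\ge n_0$. So each term is at least the limit $\tilde\psi''(t)/(2\bar c^2)$. Dividing by $n\eps_n^2/2$ and expanding, we get
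\[
(1-K\eps_n)\,\tilde\psi''(t)\le\tilde\psi''(t)\pm\frac{\eps_n}3\tilde\psi'''(t)+o(\eps_n).
\]
Letting $n\to\infty$ gives $|\tilde\psi'''|\le\beta\tilde\psi''$ with $\beta:=3K$, which does not depend on the mollifier. Thus $\tilde\psi$ satisfies Assumption~\ref{ass:l}, and so $\tilde\psi''\le\beta$ and $|\tilde\psi'''|\le\beta^2$.

Let the mollifier shrink to a point mass. By the Arzel\`a--Ascoli theorem, $\tilde\psi\to\psi$ in $C^2$ on compact sets along a subsequence. Hence $\psi$ is $C^2$ and satisfies Assumption~\ref{ass:l}.\qed

\subsection{Proof of Proposition~\ref{pro:neg}}

{\bf Case 1.} The hypothesis is $(n+1)\eps_{n+1}^2\ge n\eps_n^2$. Consider first a Lipschitz regression loss, and suppose that no finitely supported distribution gives an increase. Expand \eqref{eq:breg} for $\tilde\psi$ as $r\to0$. At a point where $\tilde\psi''>0$, the $r^2$ terms force $(n+1)\eps_{n+1}^2=n\eps_n^2$. Then $\eps_{n+1}\ne\eps_n$, and the $r^3$ terms, with both signs of $r$, force $\tilde\psi'''\equiv0$. This is impossible for a Lipschitz function that is not affine.

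For the logistic and squared losses, let $y$ be a random sign. Independently, let $x=r$ with probability $p$ and $x=0$ otherwise. A sample without a point $x=r$ gives $w=0$. So as $p\to0$,
\[
R_j=jp^2\,\Psi(\mu_j)+\mathcal O(p^3),
\]
where $\mu_j$ is the value of $|w_j|r$ when exactly one such point is drawn. For the logistic loss, $\Psi(\mu)=\log\cosh(\mu/2)$ and $\mu_j=\eps_jr^2/(1+e^{\mu_j})$. For the squared loss, $\Psi(\mu)=\mu^2/2$ and $\mu_j=\eps_jr^2(1-\mu_j)$. In both cases, there are $c_1,c_2>0$ such that
\[
j\,\Psi(\mu_j)=c_1\,j\eps_j^2r^4\big(1-c_2\eps_jr^2+\mathcal O(r^4)\big)\qquad\text{as }r\to0 .
\]
Either $(n+1)\eps_{n+1}^2>n\eps_n^2$, or equality holds and $\eps_{n+1}<\eps_n$. In either event $R_{n+1}>R_n$ for small $r$ and then small $p$.

\smallskip\noindent{\bf Case 2.} The hypothesis is $(n+1)\eps_{n+1}>n\eps_n$. We show that it contradicts \eqref{eq:breg}.

Suppose that $\psi'$ jumps by $J>0$ at $t_0$. Let $t\uparrow t_0$ along points of differentiability. Then $D_\psi(t,x)$ tends to $\psi(t_0+x)-\psi(t_0)-x\psi'(t_0-)$, which equals $Jx+o(x)$ as $x\downarrow0$. Letting $r\downarrow0$ in \eqref{eq:breg} gives $(n+1)\eps_{n+1}\le n\eps_n$.

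Otherwise $\psi$ is $C^1$ and has a maximal interval on which it is affine. This interval has a finite endpoint. Since \eqref{eq:breg} is invariant under reflection, we may assume it is the left endpoint $t_0$. For $t<t_0$ we have $J_t:=\psi'(t_0)-\psi'(t)>0$. Whenever $t+x$ lies in the interval,
\[
J_t\,(x-(t_0-t))\le D_\psi(t,x)\le J_t\,x .
\]
Fix a small $r>0$, divide \eqref{eq:breg} by $J_t$, and let $t\uparrow t_0$. Again $(n+1)\eps_{n+1}\le n\eps_n$.

\smallskip\noindent{\bf Case 3.} Choose $r$ with $r^2<\lambda_{n+1}<r<\lambda_n$. With probability $1-p$, let $x=r$ and let $y$ be a random sign. With probability $p$, let $(x,y)=(1,1)$.

Points of the second kind only push $w$ upward, and only while $w\le1$. So for $j\in\{n,n+1\}$ we always have $|w_j|\le\max\{1,r/\lambda_j\}$, and hence $|w_j|r<1$. On this range, $\cE(w)=p\,((w-1)_+-w)$. Without points of the second kind, $w_j=\eps_jr\sum_iy_i$, which is centered. As $p\to0$,
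\[
R_j/p\to\E\Big(\eps_jr\sum_{i\le j}y_i-1\Big)_+ .
\]
The largest value of $\eps_jr\sum_iy_i$ is $r/\lambda_j$. So the limit is zero for $j=n$ and positive for $j=n+1$.\qed

\subsection{Proof of Proposition~\ref{pro:ker}}

An input is a pair $(l,i)$. Its type $l\in\{1,2\}$ has probability $\pi_l$ and determines the label $y_l$. The index $i$ is uniform on $\{1,\dots,M\}$. For $\nu,p_1,p_2\in[0,1/2]$, take the kernel
\[
k\big((l,i),(l',i')\big)=\nu+p_l\,\mathbf 1\{(l,i)=(l',i')\}.
\]
All fitted values are bounded uniformly in $M$. So in the limit $M\to\infty$ we may take the training inputs and the test input to be distinct. With $j$ training data, the test prediction is then $-\nu\eps_j$ times the sum of the derivatives $\ell'$ at the training points.

As $\nu\to0$, the derivative at a training point of type $l$ tends to $a_j(p_l,y_l)$, where $a_j(p,y)$ is the unique solution of $a=\psi'(-\eps_jpa-y)$. Therefore
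\[
R_{n+1}-R_n=-\nu\,\E[\psi'(-y_l)]\;\E[\chi(p_l,y_l)\psi'(-y_l)]+o(\nu),
\]
where, for $y\ne0$,
\[
\chi(p,y):=\frac{(n+1)\eps_{n+1}a_{n+1}(p,y)-n\eps_na_n(p,y)}{\psi'(-y)} .
\]
Put $\gamma:=\psi''(0)$, which is positive by Assumption~\ref{ass:l}. As $y\to0$,
\[
\chi(p,y)\to\frac{(n+1)\eps_{n+1}}{1+\gamma\eps_{n+1}p}-\frac{n\eps_n}{1+\gamma\eps_np}.
\]
This rational function of $p$ behaves like $1/(\gamma p)$ at infinity, so it is not constant on $[0,1/2]$. We can therefore choose $p_1,p_2$ and $y_1<0<y_2$ with $\chi(p_1,y_1)\ne\chi(p_2,y_2)$.

As a function of $\pi_1$, the first expectation changes sign at some point of $(0,1)$. The second expectation does not vanish at that point. On one side of it, their product is negative. For such a $\pi_1$, a small $\nu$ and a large $M$, we have $R_{n+1}>R_n$.\qed

\end{document}
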